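\documentclass[11pt, letterpaper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ARL}{ARL}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title[Byzantine Quickest Detection in Networks of Arbitrary Size]{Byzantine Fault Tolerant Quickest Change Detection in Networks of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the optimal delay of Byzantine fault tolerant quickest change detection to first order, uniformly in the number $N$ of sensors and the number $M<N/2$ of compromised sensors. In the Brownian motion model we give an explicit equation for a time $t_*$, and we show that the optimal Lorden delay is $(1+o(1))t_*$ whenever the required average run length (ARL) to false alarm $\gamma$ is large compared with $t_*$. No relation between $N$, $M$ and $\gamma$ is assumed otherwise. The known formula for a fixed network, in which the attack amounts to the loss of $2M$ sensors, is a limiting case, and in a large network it can be wrong by a power of $N$. When a constant fraction of the sensors is compromised and $\gamma$ is fixed, the optimal delay is an explicit constant divided by $\log N$, and this constant does not change until $\log\gamma$ exceeds about $\sqrt N$. The optimal schemes learn which sensors are compromised. We also find the limiting delay of large networks in discrete time for general densities.
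\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quickest change detection asks for an alarm soon after the law of an observed signal changes, subject to a limit on false alarms. In Lorden's formulation \cite{Lorden} the delay is measured at the worst change time and after the worst history, and the average run length (ARL) to false alarm must be at least a given number $\gamma$.

Bayraktar and Lai \cite{BL} posed this problem for $N$ sensors, one of which is controlled by an attacker. For Brownian signals that acquire a drift $\mu$, they showed that waiting for a second local CUSUM alarm gives a delay of at most $(4/\mu^2+o(1))\log\gamma$, and that a group-wise version lowers the pre-log factor to $12/(N\mu^2)$. Fellouris, Bayraktar and Lai \cite{FBL} allowed $M$ compromised sensors. In discrete time they attained the delay
\begin{equation}\label{eq:known}
(1+o(1))\frac{\log\gamma}{(N-2M)I},
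\end{equation}
where $I$ is the Kullback--Leibler number of one sensor (its Brownian counterpart is $\mu^2/2$). Huang, Huang and Lin \cite{HHL} proved the matching converse. In all of these results $N$ and $M$ are fixed while $\gamma\to\infty$. The change is then eventually visible at each single sensor. In a large network, by contrast, the alarm should come long before that. Growing networks without an attacker were studied by Chan \cite{Chan}, for changes that affect few sensors. We know of no earlier determination of the optimal Byzantine delay when $N$ and $M$ grow.

In this paper we find that delay, with its sharp constant, for all $N>2M$ at once. More precisely, let $\Phi(\kappa,a)$ be the least Kullback--Leibler divergence from $\mathcal N(0,1)$ of a probability law that dominates $\kappa\,\mathcal N(a,1)$. Theorem~\ref{thm:main} states that the optimal delay in the Brownian model is asymptotic to the root $t$ of
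\[
(N-M)\,\Phi\Big(\frac{N-2M}{N-M},|\mu|\sqrt t\Big)=\log\frac{\gamma}{t}+\frac{M\sqrt{N-2M}}{N-M}.
\]
For fixed $N$ and $M$ this is the Brownian form of \eqref{eq:known}. For $M\sim\varepsilon N$ and $\log\gamma=N^{\beta}$ with $0\le\beta<1$, it gives the delay
\[
\frac{(1+o(1))\log^2\frac{1-\varepsilon}{1-2\varepsilon}}{2\mu^2\,(1-\max\{\beta,1/2\})\log N},
\]
whereas \eqref{eq:known} would suggest the order $N^{\beta-1}$. The transition at $\beta=1/2$ is caused by the last term of the equation. This term comes from an attack that keeps some compromised sensors hidden and uses them up gradually.

To attain the bound we propose two schemes in which the fusion center occasionally declines to stop on an apparent change, and uses that episode to learn who is compromised. The sensor-wise scheme discards sensors that contribute too much to such episodes. The set-wise scheme discards candidates for the compromised set.

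Several ingredients have a history. The minimizer in $\Phi$ has the censored form of Huber's least favorable laws \cite{Huber}, and a water-filling solution of this type was used by Marano, Matta and Tong \cite{MMT} for fixed-sample Byzantine testing. Letting compromised sensors imitate the post-change law is part of the reverse attack of \cite{HHL}. Lower bounds by a change of measure over a window follow Lai \cite{Lai}. The set-wise scheme adapts the halving algorithm of online learning \cite{Littlestone}, and the removal of sensors by reputation appears in \cite{RACV}.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:BM} treats the Brownian motion model and Section~\ref{sec:disc} the discrete-time model. Section~\ref{sec:ex} evaluates the formula in examples.

\section{Problem Formulation}\label{sec:model}

There are $N$ sensors. An unknown set $B$ of at most $M$ of them is compromised, where $1\le M<N/2$. In the Brownian motion model an honest sensor $n$ reports
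\[
\xi^{(n)}_t=\mu(t-\tau)^++W^{(n)}_t,
\]
where $\mu\ne0$ is known and the change time $\tau\in[0,\infty]$ is not. An attack strategy $\mathfrak s$ specifies continuous reports for the sensors in $B$. They must be adapted to a filtration $(\mathcal G_t)$ in which $(W^{(n)})_{n\notin B}$ is a standard multidimensional Brownian motion. Thus the attacker may know $\tau$, may randomize, and may watch the honest sensors, as in \cite{FBL,HHL}. Since a compromised sensor can behave honestly, we may take $|B|=M$.

The fusion center may also randomize, by means of a private Brownian motion $W^{(0)}$ independent of $\mathcal G_\infty$. Let $\mathcal F_t$ be generated by the reports and $W^{(0)}$ up to time $t$. Remark~\ref{rmk:coins} removes this randomization when the attacker sees only its own sensors, as in \cite{BL}. For an $(\mathcal F_t)$-stopping time $T$ put
\[
d(T)=\sup_{\tau,B,\mathfrak s}\esssup E_{\tau,B,\mathfrak s}\big[(T-\tau)^+\mid\mathcal F_\tau\big],
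\qquad
\ARL(T)=\inf_{B,\mathfrak s}E_{\infty,B,\mathfrak s}[T].
\]
The optimal delay is
\[
d_*=\inf\{d(T):\ARL(T)\ge\gamma\}.
\]
The discrete-time model is the same, except that an honest sensor reports independent observations with density $f_0$ at times $1,\dots,\tau$ and density $f_1$ afterwards. We assume $0<\KL(f_1\|f_0)<\infty$.

Throughout the paper $Z$ is a standard normal variable, and
\[
H=N-M,\quad K=N-2M,\quad \kappa=\frac KH,\quad \delta=1-\kappa=\frac MH,\quad \lambda=\log\frac1\kappa,\quad s=\delta\sqrt K .
\]

\section{Continuous-time Brownian Motion Model}\label{sec:BM}

We first state the result and study the function that appears in it. We then prove the lower bound, and finally construct the two schemes.

\subsection{The Optimal Detection Delay}\label{sec:main}

Write $P_a=\mathcal N(a,1)$, with expectation $E_a$, and define
\[
\Phi(\kappa,a)=\min\{\KL(P\|P_0): P\text{ is a probability measure and } P\ge\kappa P_a\}.
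\]
Lemma~\ref{lem:basic} gives the minimizer explicitly and shows that $\Phi$ increases continuously from $0$ to $\infty$ with $a$. Hence there is a unique $t_*>0$ with
\begin{equation}\label{eq:tstar}
H\,\Phi\big(\kappa,|\mu|\sqrt{t_*}\big)=\log\frac{\gamma}{t_*}+s .
\end{equation}

\begin{thm}\label{thm:main}
For every $\epsilon>0$ there is a constant $C(\epsilon)$, depending on nothing else, such that
\[
(1-\epsilon)t_*\le d_*\le(1+\epsilon)t_*
\]
for all $N>2M\ge2$, all $\mu\ne0$ and all $\gamma$ with $\gamma\ge C(\epsilon)t_*$.
\end{thm}

The proof occupies the rest of this section.

\begin{lem}\label{lem:basic}
Let $0<\kappa<1$, $a>0$ and $\Lambda(x)=e^{ax-a^2/2}$. Let $c\in(0,1)$ be the unique solution of $E_0\max\{\kappa\Lambda,c\}=1$, and put $f=\max\{\kappa\Lambda,c\}$ and $g=\log(f/c)\ge0$.
\begin{enumerate}
\item[(i)] The law $f\,dP_0$ attains $\Phi(\kappa,a)$. Moreover $\Phi(\kappa,a)=\kappa E_ag+\log c$ and $\Var_a g\le a^2$.
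\item[(ii)] $\Phi$ is positive, continuous and nondecreasing in $\kappa$, and $\Phi(\kappa,\rho a)\le\rho^2\Phi(\kappa,a)$ for $0<\rho<1$.
\item[(iii)] $\kappa(a^2/2-\lambda-1)\le\Phi(\kappa,a)\le\kappa\min\{a^2/2,\ (a^2/2-\lambda)^++a\}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $P\ge\kappa P_a$ and $\varphi\ge0$, the Gibbs variational inequality gives
\begin{equation}\label{eq:dual}
\KL(P\|P_0)\ge E_P\varphi-\log E_0e^\varphi\ge\kappa E_a\varphi-\log E_0e^\varphi .
\end{equation}
For $dP=f\,dP_0$ and $\varphi=g$ both steps are equalities, because $f=\kappa\Lambda$ wherever $g>0$. The variance bound holds because $g$ is $a$-Lipschitz. This proves (i).

In (ii), continuity follows from (i), positivity from the unboundedness of $\Lambda$, and monotonicity in $\kappa$ from the definition. Consider the channel $X\mapsto\rho X+\sqrt{1-\rho^2}\,Z$. It sends $P_a$ to $P_{\rho a}$ and preserves domination. It also multiplies the divergence of any law from $P_0$ by at most $\rho^2$. This is the entropy decay of the Ornstein--Uhlenbeck semigroup, which is equivalent to the logarithmic Sobolev inequality of \cite{Gross}. The last claim of (ii) follows.

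For the lower bound in (iii), use \eqref{eq:dual} with $\varphi=(\log\kappa\Lambda)^+$, for which $E_0e^\varphi\le1+\kappa$. The first upper bound follows from convexity, with $P=\kappa P_a+\delta P_0$. For the second, note that $\Phi=\kappa E_a\log f+\delta\log c\le\kappa E_a(\log\kappa\Lambda)^+$.
\end{proof}

We need two asymptotic evaluations of $\Phi$. Call a sequence of pairs $(\kappa,a)$ \emph{sparse} if $\lambda/a\to\infty$ and $\liminf\lambda/a^2>1/2$.

\begin{lem}\label{lem:asym}
\textup{(i)} Suppose that $a\to0$ and $\delta/a\to x\in[0,\infty)$. Define $z_0\in[-\infty,\infty)$ by $E(z_0-Z)^+=x$, and put $\omega=\max\{Z,z_0\}$ and $v=\Var\omega>0$. Then $\Phi(\kappa,a)\sim va^2/2$.

\textup{(ii)} Suppose that $(\kappa,a)$ is sparse, and put $z=\lambda/a-a/2$. Then $z\to\infty$, $\lambda=O(z^2)$, and
\[
\Phi(\kappa,a)=\kappa\delta^2e^{-(1+o(1))z^2/2},\qquad 1-c\le\kappa\delta\, e^{-(1+o(1))z^2/2}.
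\]
\end{lem}

\begin{proof}
(i) Write $c=\kappa\Lambda(z_c)$. The equation for $c$ reads
$a^{-1}E(\Lambda(z_c)-\Lambda(Z))^+=\delta/(\kappa a)$.
The increasing functions $y\mapsto a^{-1}E(\Lambda(y)-\Lambda(Z))^+$ converge to the strictly increasing function $E(y-Z)^+$, so $z_c\to z_0$. Since $f(Z)=\kappa\Lambda(\max\{Z,z_c\})$, the ratio $(f(Z)-1)/a$ tends to $\omega-x$ and is bounded in absolute value by a constant times $e^{|Z|}$. Now $\Phi=E_0[f\log f-f+1]$, and the integrand lies between $0$ and $(f-1)^2$. Dominated convergence gives $\Phi/a^2\to E(\omega-x)^2/2$. This equals $v/2$ because $E\omega=x$.

(ii) Sparsity gives $z\asymp\lambda/a$ and $a=O(z)$, hence $\lambda=O(z^2)$. Since $1\le\lambda/\delta\le1+\lambda$, we also have $|\log(a/\delta)|=O(\log z)$. Under $P_a$ write the observation as $a+Z$, so that $\log\kappa\Lambda=a(Z-z)$. Using $1-e^{-y}\le y$, we have eventually
\[
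E_0(\kappa\Lambda-e^{-a})^+\le\kappa a\,E(Z-z+1)^+\le\frac a{1+a}\le1-e^{-a}.
\]
Therefore $c\ge e^{-a}$ and $g\le a(Z-z+1)^+$. It follows that
\[
1-c=\kappa E_a(1-e^{-g})\le\kappa a\,E(Z-z+1)^+ .
\]
Since $\log c\le c-1$, it also follows that
\[
\Phi\le\kappa E_a(g-1+e^{-g})\le\tfrac12\kappa a^2E\big[((Z-z+1)^+)^2\big].
\]
In the other direction, restrict $E_0[f\log f-f+1]$ to the set $\{\kappa\Lambda>e^a\}$. This gives
\[
\Phi\ge\kappa(a-1+e^{-a})P(Z>z+1)\ge\frac{\kappa a^2}{2+a}P(Z>z+1).
\]
Each of the three Gaussian quantities in these bounds is $e^{-(1+o(1))z^2/2}$, and the claims follow.
\end{proof}

\medskip\noindent\emph{Reduction to four regimes.}
By Brownian scaling we take $\mu=1$. It suffices to show that every sequence of parameters with $\gamma/t_*\to\infty$ has a subsequence along which $d_*/t_*\to1$. For the rest of the proof put
\[
a=\sqrt{t_*},\qquad \ell=\log(\gamma/a^2)\to\infty,\qquad L=H\Phi(\kappa,a)=\ell+s .
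\]
Pass to a subsequence on which $a$, $\lambda/a$ and $\lambda/a^2$ converge in $[0,\infty]$. Then one of the following holds.
\begin{enumerate}
\item[] \emph{Regime 1:} $a\to0$, and $\delta/a$ has a finite limit.
\item[] \emph{Regime 2:} $a$ has a finite positive limit, and $\lambda$ is bounded.
\item[] \emph{Regime 3:} $a\to\infty$, and $\lim\lambda/a^2\le1/2$.
\item[] \emph{Regime 4:} $(\kappa,a)$ is sparse.
\end{enumerate}
In Regimes 1 and 2 the two lemmas give $L\asymp Ha^2$. We fix $\eta\le1/4$ with $1/\eta$ a positive integer. Implied constants may depend on $\eta$ and on the sequence, and inequalities are asserted for all sufficiently late terms.

\subsection{Impact of the Attack on an Arbitrary Stopping Rule}\label{sec:lower}

Divide time into windows of length $u^2$, and let $X_n$ be the increment of sensor $n$ over a window, divided by $u$. We say that the sensor \emph{emits} $P$ if $X_n$ has law $P$ and the path is completed by an independent Brownian bridge, independently of the past and of the other sensors. An honest sensor emits $P_0$ before the change and $P_u$ after it.

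All laws used in this subsection have densities. On bounded time intervals, the reports are therefore absolutely continuous with respect to honest pre-change reports. ``Almost every history'' refers to the latter.

\begin{lem}\label{lem:window}
Suppose that $d(T)\le(1-2\eta)u^2$. The following hold for each window and almost every history on which $T$ has not stopped by the start of that window.

\textup{(i)} Let $0\le D\le M$ be an integer, let $\mathcal C$ be a set of $H+D$ sensors, and put $\kappa_D=(K+D)/(H+D)$. Let $P^{(D)}$ be the minimizer for $\Phi(\kappa_D,u)$. If the sensors in $\mathcal C$ emit $P^{(D)}$ and the others emit $P_u$, then $T$ stops in the window with probability at least $\eta$.

\textup{(ii)} Let $f$ be the density of $P^{(0)}$ with respect to $P_0$, and put $J=H\Phi(\kappa,u)$ and $V=H\Var_{P^{(0)}}(\log f)$. If any $M$ sensors emit $P_u$ and the others emit $P_0$, then $T$ stops in the window with probability at least $\alpha$, where
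\begin{equation}\label{eq:alpha}
\log\frac1\alpha=\min\Big\{\frac{J+\log2}{\eta},\ \ J+\sqrt{\frac{2V}\eta}+\log\frac2\eta,\ \ J+u\sqrt{\frac K\eta}+\log\frac{4K}\eta\Big\}.
\end{equation}
In particular $\ARL(T)\le u^2/\alpha$.
\end{lem}

\begin{proof}
(i) Write $P^{(D)}=\kappa_DP_u+(1-\kappa_D)Q$. The window can be generated by choosing a random set $A\subset\mathcal C$, letting $A$ emit $Q$, and letting all other sensors emit $P_u$. Here $|A|$ is binomial with mean $M$. An integer mean of a binomial law is also a median \cite{KB}, so $P(|A|\le M)\ge1/2$.

Fix $A$ with $|A|\le M$. The window then has the law that arises when the change occurs at its start, and $A$ is compromised but has behaved honestly so far. By the definition of $d(T)$ and Markov's inequality, $T$ stops in the window with probability at least $2\eta$. Averaging over $A$ proves (i).

(ii) Take $D=0$, and let $\mathcal C$ be the set that emits $P_0$. Let $\Pi$ and $\Pi_0$ be the laws of the window in (i) and (ii), and let $F$ be the event of stopping in it. The log-likelihood ratio is $S=\sum_{n\in\mathcal C}\log f(X_n)$. Under $\Pi$ it has mean $J$ and variance $V$.

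Data processing gives $J\ge\Pi(F)\log(1/\Pi_0(F))-\log2$, which yields the first bound. The other two use
\[
\Pi_0(F)\ge e^{-y}\,\Pi(F\cap\{S\le y\}).
\]
For $y=J+\sqrt{2V/\eta}$, the last probability is at least $\eta/2$ by Chebyshev's inequality.

For the third bound, condition on a set $A$ with $|A|=M$. Let $c,g$ belong to $(\kappa,u)$. Since $Q$ is carried by $\{g=0\}$, we have $S=H\log c+\sum_{n\in\mathcal C\setminus A}g(X_n)$. This has mean $J$ and variance at most $Ku^2$. For $y=J+u\sqrt{K/\eta}$, the conditional probability of $F\cap\{S\le y\}$ is therefore at least $2\eta-\eta$. Finally $P(|A|=M)\ge1/(4K)$, because the binomial variable $H-|A|$ has mode $K$ and is less than $2K$ with probability at least $1/2$.

Letting $M$ sensors emit $P_u$ forever is an admissible attack, so $\ARL(T)\le u^2/\alpha$.
\end{proof}

\begin{prop}\label{prop:lower}
In each of the four regimes, $\liminf d_*/t_*\ge1$.
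\end{prop}

\begin{proof}
We choose $u\in[(1-\eta)^2a,a]$ and show that $d(T)\le(1-2\eta)u^2$ forces $\ARL(T)<\gamma=a^2e^\ell$. Since $\eta$ can be arbitrarily small, this proves the claim. By Lemma~\ref{lem:window}, the inequality $\log(1/\alpha)<\ell$ is sufficient.

\emph{Regimes 1 and 2.} Take $u=(1-\eta)a$, so that $J\le(1-\eta)^2L$. Here $\lambda=O(a)$, so $s=O(\sqrt L)$ and $L\sim\ell$. Since $\kappa\Lambda\le f\le\max\{\Lambda,1\}$, with $\Lambda=dP_u/dP_0$, we have
\[
V\le H\,(E_0+E_u)(\lambda+|\log\Lambda|)^2=O(Ha^2)=O(L).
\]
The second bound in \eqref{eq:alpha} gives $\log(1/\alpha)<\ell$.

\emph{Regime 3 with $\lim\lambda/a^2<1/2$.} Take the same $u$. Lemma~\ref{lem:basic}(iii) gives $L\asymp Ka^2$, so $s$, $u\sqrt K$ and $\log(4K/\eta)$ are all $o(L)$. The third bound in \eqref{eq:alpha} gives $\log(1/\alpha)<\ell$.

\emph{The remaining cases.} Put $a_1=a$ in Regime 4, and $a_1=(1-\eta)a$ in Regime 3 with $\lambda/a^2\to1/2$. In both cases $(\kappa,a_1)$ is sparse. With $z=\lambda/a_1-a_1/2$, Lemma~\ref{lem:asym}(ii) gives
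\begin{equation}\label{eq:L1}
L_1:=H\Phi(\kappa,a_1)=s^2e^{-(1+o(1))z^2/2},\qquad L_1\le\ell+s .
\end{equation}
Take $u=(1-\eta)a_1$ and $\theta=(1-\eta/2)/(1-\eta)>1$. For $0\le D\le\eta\delta K/2$, the number $\lambda_D=\log(1/\kappa_D)$ satisfies
\[
\lambda-\lambda_D=\int_0^D\frac{M\,dy}{(K+y)(H+y)}\le\frac{D\delta}K\le\frac{\eta\lambda}2 .
\]
Hence $(\kappa_D,u)$ is sparse and $\lambda_D/u-u/2\ge\theta z$. Taking $D=0$ gives $J=o(L_1)$. Along the terms with $s\le\ell$, the first bound in \eqref{eq:alpha} is then $o(\ell)$, and we are done.

Along the terms with $s>\ell$ we need a different attack. Here $\delta K\ge s^2\to\infty$. Also $L_1\le2s$, so \eqref{eq:L1} and \eqref{eq:alpha} give
\[
s\le e^{(1+o(1))z^2/2},\qquad \log(1/\alpha)=O(s).
\]
Let $D=\lfloor\eta\delta K/2\rfloor\le M$, let $c$ be the constant of Lemma~\ref{lem:basic} for $(\kappa_D,u)$, and put
\[
R=\Big\lfloor\frac{D}{2(H+D)(1-c)}\Big\rfloor .
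\]
By Lemma~\ref{lem:asym}(ii), $(H+D)(1-c)\le2\delta Ke^{-(1+o(1))\theta^2z^2/2}$. Therefore $R/s\to\infty$.

Since $P^{(D)}\ge cP_0$, there is a law $\widetilde Q$ on $\mathbb R^R$ with
\[
(P^{(D)})^{\otimes R}=c^RP_0^{\otimes R}+(1-c^R)\widetilde Q .
\]
Fix a set $\mathcal C$ of $H+D$ sensors, and let the other $M-D$ sensors emit $P_u$. Place each member of $\mathcal C$ in a hidden set $B'$ independently with probability $1-c^R$. Each member of $B'$ draws its first $R$ normalized increments from $\widetilde Q$, and the rest of $\mathcal C$ emits $P_0$. After averaging over $B'$, the sensors in $\mathcal C$ emit $P^{(D)}$ in each of the first $R$ windows. Lemma~\ref{lem:window}(i) therefore gives
\[
P(T>ju^2)\le(1-\eta)^j,\qquad 0\le j\le R .
\]
Moreover $E|B'|\le(H+D)R(1-c)\le D/2$, so $P(|B'|\le D)\ge1/2$.

Each value of $B'$ with $|B'|\le D$ defines an admissible attack with $\tau=\infty$. Enlarge its compromised set to size $M$, and let all $M$ sensors emit $P_u$ after window $R$. By Lemma~\ref{lem:window}(ii), the expected remaining run length is then at most $u^2/\alpha$. Averaging over these values of $B'$ gives
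\[
\tfrac12\ARL(T)\le u^2\sum_{j<R}(1-\eta)^j+(1-\eta)^R\,\frac{u^2}\alpha\le u^2\Big(\frac1\eta+o(1)\Big).
\]
Thus $\ARL(T)=O(a^2)<\gamma$.
\end{proof}

\subsection{From Flags to Alarms}\label{sec:flags}

A \emph{flagging rule} reads the vectors $(X_1,\dots,X_N)$ of successive windows of length $u^2$. After each window it decides, deterministically, whether to flag that window. We call the rule \emph{$(R,\nu)$-good} if the following hold under every attack.
\begin{enumerate}
\item[(a)] A window that starts at a time $t\ge\tau$ is flagged with conditional probability at least $1-\eta$, given $\mathcal G_t$.
\item[(b)] If $\tau=\infty$, the probability of $R$ or more flags in the first $\nu$ windows is at most $\eta/2$.
\end{enumerate}
To obtain a stopping time $T$, run $1/\eta$ copies of the rule, started at the times $0,\eta u^2,\dots,(1-\eta)u^2$. Whenever a copy flags a window, stop with probability $1-\eta$. The coin for this decision is read from the increment of $W^{(0)}$ over the preceding interval of length $\eta u^2$.

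\begin{lem}\label{lem:reduce}
If the rule is $(R,\nu)$-good, then
\[
d(T)\le\big(\eta+(1-\eta)^{-2}\big)u^2,\qquad \ARL(T)\ge\tfrac12\,\eta^{R/\eta}\,\nu u^2 .
\]
\end{lem}

\begin{proof}
Some copy starts a window within time $\eta u^2$ after $\tau$. From then on, each of its windows causes a stop with conditional probability at least $(1-\eta)^2$. This bounds the delay.

If $\tau=\infty$, then with probability at least $1/2$ the copies together raise fewer than $R/\eta$ flags by time $\nu u^2$. The coins are independent of the flags, so $P(T>\nu u^2)\ge\eta^{R/\eta}/2$.
\end{proof}

Consequently, $\limsup d_*/t_*\le1$ follows once we find, for each $\eta$, an $(R,\nu)$-good rule with
\begin{equation}\label{eq:goal}
a\le u\le(1+2\eta)a,\qquad \log\nu-\ell\to\infty,\qquad R=o(\log\nu-\ell).
\end{equation}

\subsection{A Sensor-Wise Scheme}\label{sec:sensor}

This scheme handles Regimes 1 and 4. Choose a score $\varphi:\mathbb R\to[0,1]$, and put $m_0=E_0\varphi$, $v_0=\Var_0\varphi$ and $m_1=E_u\varphi$. Choose real numbers $m_0<\bar m<m<m_1$, $b>0$ and $0<D<K$.

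The rule keeps a set $\mathcal A$ of active sensors and a counter $y_n$ for each sensor. Initially all sensors are active and all counters are zero. A window is flagged if
\[
|\mathcal A|<H-D\qquad\text{or}\qquad\sum_{n\in\mathcal A}\varphi(X_n)\ge(|\mathcal A|-M)\,m .
\]
After a flagged window, and only then, each active counter is replaced by $(y_n+\varphi(X_n)-m_0)^+$. A sensor whose counter exceeds $b$ is removed from $\mathcal A$ for good.

\begin{lem}\label{lem:sensor}
A post-change window goes unflagged with conditional probability at most
\begin{equation}\label{eq:miss}
\frac{m_1}{(K-D)(m_1-m)^2}.
\end{equation}
Suppose that $\Delta:=(H-D)(m-\bar m)-Mm>0$, and that the integer $R$ satisfies
\begin{equation}\label{eq:R}
R>\frac{b+1}{m-m_0}\log\Big(1+\frac{M(m-m_0)}\Delta\Big),\qquad
\pi:=R\exp\Big(-\frac{b^2}{2(Rm_0+b)}\Big)\le\frac D{e^2H}.
\end{equation}
Then for $\tau=\infty$, the probability of $R$ or more flags in the first $\nu$ windows is at most
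\begin{equation}\label{eq:bad}
\nu e^{-\Gamma}+\nu^Re^{-D},\qquad\text{where}\quad\Gamma=\frac{(H-D)(\bar m-m_0)^2}{2(v_0+\bar m-m_0)}.
\end{equation}
\end{lem}

\begin{proof}
If $|\mathcal A|\ge H-D$, choose $|\mathcal A|-M\ge K-D$ active honest sensors. The window is flagged unless their average score is below $m$. Chebyshev's inequality gives \eqref{eq:miss}.

Now let $\tau=\infty$. We exclude two events. The first is that, in one of the first $\nu$ windows, the number $h$ of active honest sensors is at least $H-D$ and their total score exceeds $h\bar m$. The active set is known at the start of each window. So by Bernstein's inequality this event has probability at most $\nu e^{-\Gamma}$.

To define the second event, fix $R$ of the first $\nu$ windows. Call an honest sensor unlucky if its counter, updated on exactly these windows, ever exceeds $b$. This requires a sum of consecutive terms $\varphi(X_n)-m_0$ to exceed $b$. Since $v_0\le m_0$, Bernstein's maximal inequality and a union bound over the first term show that this has probability at most $\pi$. Honest sensors are independent, so the number $U$ of unlucky ones satisfies
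\[
P(U>D)\le e^{-2D}Ee^{2U}\le e^{-2D+e^2H\pi}\le e^{-D}.
\]
The second event is that $U>D$ for some choice of $R$ windows. Its probability is at most $\nu^Re^{-D}$.

Suppose that neither event occurs and that there are at least $R$ flags. At each of the first $R$ flags, $h\ge H-D$ honest sensors are active. So the flag is caused by the scores. If $w$ compromised sensors are active, then
\begin{equation}\label{eq:spend}
\sum_{n\in\mathcal A\cap B}(\varphi(X_n)-m_0)\ge(h+w-M)m-h\bar m-wm_0\ge\Delta+w(m-m_0).
\end{equation}
Consider $Y=\sum_{n\in\mathcal A\cap B}(b+1-y_n)$, which lies in $[0,w(b+1)]$. An updated counter is at most $b+1$, so removing a sensor cannot increase $Y$. With $\chi=(m-m_0)/(b+1)\in(0,1)$, inequality \eqref{eq:spend} shows that each flag replaces $Y$ by at most $(1-\chi)Y-\Delta$. Thus each flag multiplies $Y+\Delta/\chi$ by at most $1-\chi$, and
\[
\Delta/\chi\le e^{-\chi R}\big(M(b+1)+\Delta/\chi\big).
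\]
This contradicts the first condition in \eqref{eq:R}.
\end{proof}

\begin{prop}\label{prop:sensor}
In Regimes 1 and 4, $\limsup d_*/t_*\le1$.
\end{prop}

\begin{proof}
In both regimes we take $u=(1+\eta)a$ and verify \eqref{eq:goal}.

\emph{Regime 1.} Let $x=\lim\delta/u$, and let $z_0,\omega,v$ be as in Lemma~\ref{lem:asym}(i). Then
\begin{equation}\label{eq:r1}
Hvu^2/2\sim H\Phi(\kappa,u)\ge(1+\eta)^2L .
\end{equation}
Consider the score $\varphi(Z)=(\min\{Z,y\}-\max\{z_0,-y\})^+$, and put $G=E[(Z-x)\varphi(Z)]$. As $y\to\infty$, both $G$ and $v_0$ tend to $v$. For $x=0$ this is immediate. For $x>0$ it follows from $E[(Z-x)(Z-z_0)^+]=E[(\omega-x)(\omega-z_0)]=v$.

Fix a large $y$ and rescale $\varphi$ into $[0,1]$, which does not change $G^2/v_0$. We can then fix $\zeta\in(0,G/3)$ with
\[
(1-\zeta)(G-3\zeta)^2/v_0>v/(1+\eta).
\]
Fix also $\zeta'\in(0,\zeta)$ with $\zeta'(x+2\zeta)\le\zeta/2$, and set
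\[
\bar m=m_0+(G-3\zeta)u,\qquad m=m_1-\zeta u,\qquad D=\zeta'H .
\]
Since $m_1=m_0+(G+xm_0+o(1))u$, we have
\[
m-\bar m=(xm_0+2\zeta+o(1))u,\qquad Mm=(xm_0+o(1))Hu .
\]
Hence $\Delta\ge\zeta Hu$. The first condition in \eqref{eq:R} holds for $R=\lfloor(b+1)(x+1)/\zeta\rfloor+1$, because its right side is at most $(b+1)M/\Delta$. For this $R$ we have $\pi\to0$ as $b\to\infty$. So a large constant $b$ gives the second condition, and $R$ is constant.

The bound \eqref{eq:miss} is $O(1/L)$. By \eqref{eq:r1} and the choice of $\zeta$, we have $\Gamma\ge(1+\eta)L$. Take $\nu=\lceil e^{(1+\eta/2)L}\rceil$. Since $L=o(H)$, both terms of \eqref{eq:bad} tend to zero. So the rule is good, and \eqref{eq:goal} holds because $L\ge\ell$.

\emph{Regime 4.} Let $z=\lambda/a-a/2$, $\theta=(1+\eta/2)/(1+\eta)<1$ and $\sigma=\eta\delta/8$. Let $\varphi$ be the indicator of $(u+\theta z,\infty)$, so that
\[
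p:=m_1=e^{-(1+o(1))\theta^2z^2/2}.
\]
On this interval $\log(dP_u/dP_0)\ge u^2/2+u\theta z\ge(1+\eta/2)\lambda$. Hence $m_0\le\kappa^{1+\eta/2}p\le(1-4\sigma)\kappa p$. Set
\[
\bar m=(1-3\sigma)\kappa p,\qquad m=(1-\sigma)p,\qquad D=\eta K/16,\qquad b=z^3 .
\]
Then $\delta p/2\le m-\bar m\le2\delta p$, and
\[
\Delta=2\sigma Kp-D(m-\bar m)\ge\sigma Kp,\qquad M/\Delta\le8/(\eta\kappa p).
\]
The function $y\mapsto y^{-1}\log(1+My/\Delta)$ is decreasing, and $m-m_0\ge\delta p/2$. So the right side of the first condition in \eqref{eq:R} is at most
\[
\frac{2(b+1)}{\delta p}\log\Big(1+\frac{4\delta}{\eta\kappa}\Big)\le\frac{8(b+1)\lambda}{\eta\delta p}\le\frac{8(b+1)(1+\lambda)}{\eta p}.
\]
Let $R$ be the least integer greater than the last expression. As $\lambda=O(z^2)$, we have $R=e^{(1+o(1))\theta^2z^2/2}$. As $(1+\lambda)\kappa\le1$, we have $Rm_0=O(b)$. Therefore $\log(1/\pi)\asymp z^3$, while $\log(H/D)=O(z^2)$. This gives the second condition in \eqref{eq:R}.

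By Lemma~\ref{lem:asym}(ii), $L=s^2e^{-(1+o(1))z^2/2}$. Since $\theta<1$, it follows that
\[
s^2p/L\to\infty,\qquad RL=o(s^2).
\]
The bound \eqref{eq:miss} is $O(1/(s^2p))$. Since $v_0\le m_0$, we have $\Gamma\ge\sigma^2Kp/4\asymp s^2p$. Also $s^2\le K$, so $RL=o(D)$. Thus \eqref{eq:miss} and \eqref{eq:bad} tend to zero for $\nu=\lceil e^{2L}\rceil$. Finally, $L\ge s$ gives $R=o(s^2/L)=o(L)$, and \eqref{eq:goal} follows. This last step is where the term $s$ in \eqref{eq:tstar} is needed.
\end{proof}

\subsection{A Set-Wise Scheme}\label{sec:set}

This scheme handles Regimes 2 and 3. For each set $B'$ of $M$ sensors we specify an event on which a window \emph{refutes} $B'$. Suppose that a post-change window fails to refute any given $B'$ with conditional probability at most $\beta\in(0,1)$, whatever the attack.

The rule keeps a list $\mathcal V$, which initially contains all sets of $M$ sensors. It flags a window if at most $\sqrt\beta\,|\mathcal V|$ members of $\mathcal V$ escape refutation. After a flag, the refuted members are deleted.

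By Markov's inequality, a post-change window goes unflagged with conditional probability at most $\sqrt\beta$. As long as the true set $B$ is not refuted, $\mathcal V$ is nonempty. During that time a list $\mathcal V$ therefore allows at most
\begin{equation}\label{eq:halving}
\frac{2\log|\mathcal V|}{\log(1/\beta)}
\end{equation}
further flags.

\begin{prop}\label{prop:set}
In Regimes 2 and 3, $\limsup d_*/t_*\le1$.
\end{prop}

\begin{proof}
\emph{Regime 2.} Here $L\asymp N$. Take $u=(1+\eta)a$, and let $c,g$ belong to $(\kappa,u)$. A window refutes $B'$ if
\begin{equation}\label{eq:refute}
H\log c+\sum_{n\notin B'}g(X_n)\ge(1+\eta)L .
\end{equation}
At least $K$ honest sensors lie outside $B'$, and $g\ge0$. After the change, the left side therefore dominates a variable with mean $H\Phi(\kappa,u)\ge(1+\eta)^2L$ and variance at most $Ku^2$. So we can take $\beta=Ku^2/(\eta L)^2\to0$. Then \eqref{eq:halving} is $o(N)$, since $|\mathcal V|\le2^N$.

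Because $E_0e^g=1/c$, a pre-change window refutes $B$ with probability at most $e^{-(1+\eta)L}$. The rule is thus good with $\nu=\lceil e^{(1+\eta/2)L}\rceil$ and $R=o(L)$, and \eqref{eq:goal} holds.

\emph{Regime 3.} Take $u=(1+2\eta)a$, and call sensor $n$ \emph{marked} in a window if $X_n>(1+\eta)a$. Before the change an honest sensor is marked with probability at most $e^{-(1+\eta)^2a^2/2}$. After the change it is unmarked with probability at most $\rho=e^{-\eta^2a^2/2}$.

A window refutes $B'$ if at least $j=\lceil(1-\eta)K\rceil$ sensors outside $B'$ are marked. After the change, failure to refute requires more than $\eta K$ of some $K$ given honest sensors to be unmarked. This has probability at most
\[
2^K\rho^{\eta K}\le\beta:=e^{-\eta^3Ka^2/4}.
\]
Before the change, $B$ is refuted with probability at most
\[
\binom Hj e^{-j(1+\eta)^2a^2/2}\le\exp\big\{-j\big[(1+\eta)^2a^2/2-\lambda-2\big]\big\}\le e^{-L-\eta Ka^2/5}.
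\]
For the last step, Lemma~\ref{lem:basic}(iii) and $\lim\lambda/a^2\le1/2$ show that the bracket is at least $L/K+\eta a^2-o(a^2)$. We then use $j\ge(1-\eta)K$, $L\le Ka^2/2$ and $\eta\le1/4$. So with $\nu=\lceil e^{L+\eta Ka^2/6}\rceil$, the probability that $B$ is refuted in the first $\nu$ windows tends to zero.

When $K$ is much smaller than $N$, the initial list is too long for \eqref{eq:halving} to suffice. We therefore add a second requirement for a flag. Let $\mathcal U$ be the set of sensors marked in earlier flagged windows, and let $\mathcal U'$ be its union with the set marked now. We require that
\[
(H-|\mathcal U'|)^+\le\sqrt\rho\,(H-|\mathcal U|)^+ .
\]
This is automatic if $|\mathcal U|\ge H$. Otherwise choose $H-|\mathcal U|$ honest sensors outside $\mathcal U$. At least $H-|\mathcal U'|$ of them are unmarked. So by Markov's inequality, the new requirement fails after the change with probability at most $\sqrt\rho$. Property (a) holds because $\sqrt\beta+\sqrt\rho\to0$.

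After $r=\lceil2\lambda/\log(1/\rho)\rceil=O(1)$ flags we have $H-|\mathcal U|\le e^{-\lambda}H=K$, that is, $|\mathcal U|\ge M$. Each $B'$ still in the list has escaped refutation in these $r$ windows. Hence
\[
|B'\setminus\mathcal U|\le|\mathcal U\setminus B'|\le rK .
\]
The symmetric difference of $B'$ and $\mathcal U$ is thus a union of $2r$ sets of size at most $K$, and
\[
\log|\mathcal V|\le2rK\log(eN/K)\le2rK(\lambda+2)=O(Ka^2).
\]
By \eqref{eq:halving}, only $O(1)$ further flags can occur before $B$ is refuted. So the rule is good with $R=O(1)$, and \eqref{eq:goal} holds.
\end{proof}

Propositions~\ref{prop:lower}, \ref{prop:sensor} and \ref{prop:set} together prove Theorem~\ref{thm:main}.

\begin{rmk}
By Lemma~\ref{lem:basic}(iii), $\mu^2t_*\le2(\lambda+2)+2K^{-1}\log(\gamma/t_*)$. So $\gamma/t_*\to\infty$ whenever $\mu^2\gamma/(1+\lambda)\to\infty$. In particular, for fixed $\mu$ and $\varepsilon<1/2$, we have $d_*/t_*\to1$ as $\gamma\to\infty$ uniformly over all $N$ and all $M\le\varepsilon N$. The theorem also covers fixed $\gamma$ with $N\to\infty$; see Corollary~\ref{cor:ex}.
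\end{rmk}

\begin{rmk}\label{rmk:coins}
Suppose that the compromised reports are independent of the honest noises. Then the coins can be read from the reports. For each sensor, take the second difference of its report over the endpoints and midpoint of the last interval of length $\eta u^2$. Standardize it and apply the normal distribution function. Add the $N$ results modulo one. Unless the interval contains $\tau$, an honest term is uniform and is independent of the other terms, of the other intervals, and of all window increments. The sums therefore serve as the coins in Lemma~\ref{lem:reduce}. The attacks of Section~\ref{sec:lower} never look at honest sensors. So Theorem~\ref{thm:main} also holds for this weaker attacker and for stopping times of the reports alone.
\end{rmk}

\begin{rmk}
The schemes are designed to establish the value of $d_*$, and the set-wise scheme may store $\binom NM$ sets. Also, as in \cite{BL,FBL,HHL}, only the mean time to false alarm is constrained. Our schemes survive each flag with probability $\eta$, so an attacker can make an early false alarm likely, while the surviving runs keep the mean large. This limitation of the ARL criterion is discussed in \cite{Mei}. We make no optimality claim under stricter false alarm criteria.
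\end{rmk}

\section{Discrete-time Model}\label{sec:disc}

The same method gives the limiting delay of a large network for general densities. Fix $\varepsilon\in(0,1/2)$ and put $\kappa_0=(1-2\varepsilon)/(1-\varepsilon)$. Let $F_i^k$ be the law of $k$ independent observations from $f_i$, and define
\[
\Phi_k=\min\{\KL(P\|F_0^k):P\ge\kappa_0F_1^k\},\qquad\Phi_0=0 .
\]
The argument of \eqref{eq:dual} applies with $\Lambda=dF_1^k/dF_0^k$. It gives $c\in(0,1]$ and $g\ge0$ such that $\int e^g\,dF_0^k=1/c$ and $\Phi_k=\kappa_0\int g\,dF_1^k+\log c$. The sequence $\Phi_k$ is nondecreasing by data processing, and it tends to infinity as in Lemma~\ref{lem:basic}(iii). So the next theorem applies to every $r>0$ outside a discrete set.

\begin{thm}\label{thm:disc}
Let $N\to\infty$ with $M/N\to\varepsilon$ and $N^{-1}\log\gamma\to r$. If
\[
(1-\varepsilon)\Phi_{k-1}<r<(1-\varepsilon)\Phi_k,
\]
then $d_*\to k$.
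\end{thm}

\begin{proof}
For the upper bound, choose $r<r_1<r_2<(1-\varepsilon)\Phi_k$. Use the set-wise scheme with windows of $k$ observations. Let a window refute $B'$ if the left side of \eqref{eq:refute} is at least $r_2N$. By the weak law of large numbers we can take $\beta\to0$, so \eqref{eq:halving} is $o(N)$. A pre-change window refutes $B$ with probability at most $e^{-r_2N}$.

Run $k$ copies, started at times $0,\dots,k-1$, and stop at each flag with probability $1-\eta$. One copy starts a window exactly at $\tau$. The proof of Lemma~\ref{lem:reduce}, with $\nu=\lceil e^{r_1N}\rceil$, gives
\[
d(T)\le k(1-\eta)^{-2},\qquad\ARL(T)\ge e^{r_1N-o(N)}\ge\gamma .
\]
Hence $\limsup d_*\le k$.

For the lower bound, $d_*\ge1$ always holds, so let $k\ge2$. Suppose that $d(T)\le(1-2\eta)k$. By Markov's inequality, $T$ stops within $k-1$ steps of a change with conditional probability at least $2\eta$.

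Mix the minimizer for $\Phi_{k-1}$ with a small multiple of $F_1^{k-1}$. By convexity this gives a law $P$ with
\[
P\ge\kappa_1F_1^{k-1}\ \text{ for some }\kappa_1\in(\kappa_0,1),\qquad(1-\varepsilon)\KL(P\|F_0^{k-1})<r .
\]
Now repeat the proof of Lemma~\ref{lem:window} with $D=0$, windows of length $k-1$, and $P$ in place of $P^{(0)}$. The number $|A|$ is binomial with parameters $H$ and $1-\kappa_1$, so $|A|\le M$ with probability tending to one. Thus $\Pi(F)\ge\eta$. Under $\Pi$, the ratio $S/H$ tends to $\KL(P\|F_0^{k-1})$ in probability. The change of measure then gives
\[
\ARL(T)\le(k-1)\exp\{H\KL(P\|F_0^{k-1})+o(N)\}<\gamma .
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

We return to the Brownian motion model and solve \eqref{eq:tstar} in three cases. The first shows how far a formula of the type \eqref{eq:known} extends. The other two describe networks with a constant fraction of compromised sensors.

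\begin{cor}\label{cor:ex}
Fix $\mu\ne0$ and $\varepsilon\in(0,1/2)$, and put $\kappa_0=(1-2\varepsilon)/(1-\varepsilon)$.
\begin{enumerate}
\item[(i)] If $N\gamma\to\infty$ and $M^2/N=o(\log(N\gamma))$, then
\[
d_*\sim\frac{2\log(N\gamma)}{(N-2M)\mu^2}.
\]
\item[(ii)] If $N\to\infty$, $M/N\to\varepsilon$ and $N^{-1}\log\gamma\to r\in(0,\infty)$, then $d_*\to a^2/\mu^2$, where $(1-\varepsilon)\Phi(\kappa_0,a)=r$. This limit is strictly larger than the value $2r/((1-2\varepsilon)\mu^2)$ suggested by \eqref{eq:known}.
\item[(iii)] Let $N\to\infty$ and $M/N\to\varepsilon$. Suppose that $\log\gamma=N^\beta$ with $0<\beta<1$, or that $\gamma$ is fixed and $\beta=0$. Then
\[
d_*\sim\frac{\log^2\kappa_0}{2\mu^2\,(1-\max\{\beta,1/2\})\log N}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Take $\mu=1$, and let $t_0$ be the claimed value. In each case $\gamma/t_0\to\infty$. By monotonicity it suffices to compare the two sides of \eqref{eq:tstar} at $t=\theta t_0$, for each fixed $\theta\ne1$.

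(i) Pass to subsequences. Either $M/N\to0$, and then $\lambda=o(\sqrt{t_0})$. Or $M\asymp N$, and then $N=o(\log(N\gamma))$, $t_0\to\infty$ and $\lambda\le M/K=o(t_0)$. In both cases the right side of \eqref{eq:tstar} is asymptotic to $\log(N\gamma)$, since $s^2\le2M^2/N$. The left side is asymptotic to $Kt/2=\theta\log(N\gamma)$. This follows from Lemma~\ref{lem:basic}(iii) if $t\to\infty$, and from Lemma~\ref{lem:asym}(i) with $x=0$ if $t\to0$. Otherwise $\kappa\to1$, and it follows from Lemma~\ref{lem:basic}(iii) and the lower semicontinuity of the divergence.

(ii) Divide \eqref{eq:tstar} by $N$ and use the continuity of $\Phi$. Strict convexity of the divergence gives $\Phi(\kappa_0,a)<\kappa_0a^2/2$, which is the stated inequality.

(iii) Put $\beta'=\max\{\beta,1/2\}$. The right side of \eqref{eq:tstar} is $N^{\beta'+o(1)}$. By Lemma~\ref{lem:asym}(ii), the left side is $N^{1-(1-\beta')/\theta+o(1)}$. The two exponents cross at $\theta=1$.
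\end{proof}

\end{document}
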